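\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Unimodality for Mobile Data Contracts with Time Flexibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A mobile data service provider (SP) can separate consumers with steady demand
from consumers with volatile demand by selling plans with different periods.
Wei, Yu, Lok and Gao studied such contracts for normally distributed demand.
Their main theorem concerns fixed, positive, nondecreasing periods and a
positive differentiable density of consumer types. It states that the SP's
profit term for each group boundary is unimodal if the density satisfies a
differential inequality with constant $3-2\sqrt2$. In this paper, we give a
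short proof with the same hypothesis and the same constant. We write each term
as a ratio and show that every interior stationary point is a global maximizer.
The argument uses no virtual valuation, no integral over periods and no
auxiliary maximization, and it treats the last boundary and pooled boundaries
together with the others. We also show that every positive differentiable
log-concave type density satisfies the hypothesis. For completeness, we obtain
the two feasibility theorems of the same work from one standard single-crossing
argument, where necessity of the period order requires that two adjacent groups
do not collapse to a single type.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\subsection{Background and Motivation}
A monthly data cap fits poorly with a demand that changes from month to month.
A longer plan period lets light months offset heavy ones, but it costs the
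service provider (SP) more. Wei \emph{et al.} in \cite{wei} modeled this
tradeoff as a contract design problem. A consumer's private type is the standard
deviation of his demand, and the SP offers finitely many period-price items.

When the types are continuous, the SP must also decide where one group of
consumers ends and the next begins. This problem is not convex, and
\cite{wei} singles it out as the principal difficulty of the design. It is
resolved by \cite[Theorem~3]{wei}, which we therefore regard as the main theorem:
under a condition on the type distribution, the profit term attached to each
boundary is unimodal.

The proof in \cite{wei} has four steps. It extracts a virtual valuation from the
derivative of the profit, and writes it as an integral over periods. It then
differentiates again, which gives an integrand that mixes the valuation with the
type distribution \cite[Eq.~(36)]{wei}. Finally, it bounds this integrand by
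maximizing a rational function \cite[Lemma~4]{wei}. We know of no other proof.

\subsection{Key Results and Contributions}
Each profit term is a constant multiple of $Gm=m/(1/G)$, where $G$ is the
distribution function of the type $\sigma$ and $m$ is a profit margin. Our
observation is that, with $c=3-2\sqrt2$, the condition of \cite{wei} says
exactly that $1/G$ is convex in $\sigma^{1-c}$, while $m$ is concave in the same
variable. The distribution and the valuation can thus be examined separately.

This leads to the following results, all within the normal demand model of
\cite{wei} and for positive periods.
\begin{enumerate}
\item \emph{Short Proof:} For nondecreasing periods and a positive
differentiable density satisfying the condition of \cite{wei}, we prove
unimodality by adding two monotone functions (Theorem~\ref{th:main}). None of
the four steps above is carried out. The constant enters through a perfect
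square.
\item \emph{Uniform Treatment:} The same proof covers the last boundary, for
which the formulas in the original proof are not written, and the sums of
consecutive terms treated separately in \cite[Proposition~3]{wei}.
\item \emph{Log-Concave Types:} The condition holds for every positive
differentiable log-concave density (Proposition~\ref{pr:logconcave}). This
includes the truncated normal case, which \cite{wei} checked numerically for
selected parameters.
\end{enumerate}
We also include one short proof of the feasibility results
\cite[Theorems~1 and~2]{wei}, so that all three theorems of that work are
covered. The second of them needs a nondegeneracy assumption on the groups,
which Theorem~\ref{th:feasible} makes explicit. No result from \cite{wei} or
from the literature below is assumed in our proofs.

\subsection{Related Literature on Contracts and Generalized Concavity}
The closest work is \cite{wei}, to which the model, the unimodality statement
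and the constant $3-2\sqrt2$ are due. Wang \emph{et al.} in \cite{wang1,wang2}
studied other aspects of time flexibility, including rollover data and menus of
data caps.

Our tools come from three lines of work.
(1) \emph{Fractional Programming:} Replacing a ratio $m/n$ by the difference
$m-\lambda n$ is the parametric method of Dinkelbach \cite{dinkelbach}; see the
survey by Frenk and Schaible \cite{frenk}.
(2) \emph{Generalized Concavity:} Caplin and Nalebuff in \cite{caplin} derived
quasi-concavity of a firm's profit from convexity of the reciprocal of its
demand. Ewerhart related generalized concavity to regular type distributions in
\cite{ewerhart1}, and used concavity after power transformations in
\cite{ewerhart2}. Bagnoli and Bergstrom in \cite{bagnoli} surveyed log-concavity
as a source of such regularity.
(3) \emph{Single Crossing:} The reduction of incentive constraints to adjacent
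ones is classical \cite{maskin,bolton,carroll}, and we claim no new idea in our
feasibility proof.
What we add is the recognition that the first two methods apply to the problem
of \cite{wei} under precisely its hypothesis.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:feasible}
describes the feasible contracts. Section~\ref{sec:main} contains the whole proof
of the main theorem, which does not depend on Section~\ref{sec:feasible}. We
close in Section~\ref{sec:conclusion}. The two supplementary results are proved
in the appendices.

\section{System Model}\label{sec:model}

\subsection{Service Provider Modeling}
The SP offers $K$ items $(t_k,\pi_k)$, where $t_k>0$ is the period and $\pi_k$
is the price per unit period. An item with period $t$ has data cap $tq$ and costs
the SP $C(t)$ per unit period. We need no assumption on the real-valued function
$C$.

\subsection{Consumer Modeling}
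Over a period $t$, the demand of a consumer of type $\sigma\ge0$ is normal with
mean $t\mu$ and standard deviation $\sqrt t\,\sigma$. Demand above the cap is
lost, and each consumed unit is worth $\alpha>0$. With $\Delta q=q-\mu$ and a
standard normal variable $Z$, the valuation per unit period
\cite[Eq.~(1)]{wei} is
\begin{equation}\label{eq:V}
V(\sigma,t)=\alpha\mu-\alpha\,
\mathbb E\big[(\sigma Z/\sqrt t-\Delta q)^+\big].
\end{equation}
The expression inside the expectation is Lipschitz in $\sigma$ with integrable
constant $|Z|/\sqrt t$. Hence $V$ is continuous in $\sigma\ge0$, and for
$\sigma>0$ we may differentiate under the expectation. Since
$\mathbb E[Z\mathbf 1_{\{Z>z\}}]=e^{-z^2/2}/\sqrt{2\pi}$, we get
\begin{equation}\label{eq:w}
w(\sigma,t):=-\partial_\sigma V=\frac{\alpha\,e^{-x/2}}{\sqrt{2\pi t}},
\qquad x:=\frac{t(\Delta q)^2}{\sigma^2}.
\end{equation}
In particular, $w$ is positive and strictly decreasing in $t$. Throughout, a
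prime denotes a derivative in $\sigma$.

\subsection{Contract Formulation}
Item $k$ is intended for the types in an interval $[a_k,b_k]$, where
\[
0\le a_1\le b_1\le a_2\le b_2\le\cdots\le a_K\le b_K .
\]
In the discrete model, $a_k=b_k=\sigma_k$ with $\sigma_1<\cdots<\sigma_K$. In
the continuous model, $a_k=\sigma_{k-1}$ and $b_k=\sigma_k$ are consecutive group
boundaries. We write $u_k(\sigma)=V(\sigma,t_k)-\pi_k$ for the utility of
item $k$.

\begin{definition}
A contract is feasible if, for all $i,k$ and all $\sigma\in[a_i,b_i]$, it
satisfies incentive compatibility (IC), $u_i(\sigma)\ge u_k(\sigma)$, and
individual rationality (IR), $u_i(\sigma)\ge0$.
\end{definition}

\section{Contract Feasibility}\label{sec:feasible}
For $k<K$, let $d_k=u_{k+1}-u_k$ be the gain from moving to the next item.

\begin{theorem}[Feasibility]\label{th:feasible}
A contract is feasible if
\begin{align}
&t_k\le t_{k+1}\quad\text{for all }k<K,\label{eq:f1}\\
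&u_K(b_K)\ge0,\label{eq:f2}\\
&d_k(b_k)\le0\le d_k(a_{k+1})\quad\text{for all }k<K.\label{eq:f3}
\end{align}
Conversely, every feasible contract satisfies \eqref{eq:f2} and \eqref{eq:f3},
and satisfies $t_k\le t_{k+1}$ whenever $a_k<b_{k+1}$.
\end{theorem}

The proof is in Appendix~\ref{app:feasible}. In the discrete model
$a_k<b_{k+1}$ always holds, and we obtain \cite[Theorem~1]{wei}. In the
continuous model \eqref{eq:f3} reads $d_k(\sigma_k)=0$, and we obtain
\cite[Theorem~2]{wei} provided that $\sigma_{k-1}<\sigma_{k+1}$ for all
$1\le k<K$.

This proviso is not stated in \cite{wei}, but it cannot be dropped. If $K=2$ and
$\sigma_0=\sigma_1=\sigma_2$, then the prices $\pi_k=V(\sigma_0,t_k)$ give a
feasible contract even when $t_1>t_2$.

\section{Continuous Consumer Types and Group Boundaries}\label{sec:main}

\subsection{Profit Formulation}
There are $N>0$ consumers, whose types lie in
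$J=[\sigma_{\min},\sigma_{\max}]$ with $0\le\sigma_{\min}<\sigma_{\max}$. We also
allow $J=[\sigma_{\min},\infty)$. The types have distribution function $G$ and
density $g$. As in \cite{wei}, $g$ is positive and differentiable, although we
need this only on the interior $J^\circ$.

Fix the periods, and define the margins
\begin{align*}
m_k(\sigma)&=V(\sigma,t_k)-V(\sigma,t_{k+1})\\
&\qquad+C(t_{k+1})-C(t_k),\qquad k<K,\\
m_K(\sigma)&=V(\sigma,t_K)-C(t_K).
\end{align*}
Let $\sigma_0=\sigma_{\min}$. The highest prices allowed by \eqref{eq:f2} and
\eqref{eq:f3} satisfy $\pi_k-C(t_k)=\sum_{l\ge k}m_l(\sigma_l)$. Group $k$ has
$N(G(\sigma_k)-G(\sigma_{k-1}))$ members, so the SP's profit is
$\sum_kQ_k(\sigma_k)$, where
\[
Q_k(\sigma)=N\,G(\sigma)\,m_k(\sigma).
\]
These are the functions in \cite[Theorem~3]{wei}.

\begin{definition}
A continuous function $Q$ on $J$ is unimodal if there are no points
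$r_1<r_2<r_3$ in $J$ with $Q(r_2)<\min\{Q(r_1),Q(r_3)\}$.
\end{definition}

Taking $r_3$ or $r_1$ to be a maximizer shows that such a function is
nondecreasing to the left of any maximizer and nonincreasing to its right.

\subsection{Unimodality of the Profit}
The case $i=j$ of the next theorem gives \cite[Theorem~3]{wei}, and the case
$i<j$ gives \cite[Proposition~3]{wei}.

\begin{theorem}[Unimodality]\label{th:main}
Let $c=3-2\sqrt2$ and $0<t_1\le\cdots\le t_K$. Suppose that on $J^\circ$ the
density $g$ is positive, differentiable, and satisfies
\begin{equation}\label{eq:cond}
\frac{2g^2(\sigma)-g'(\sigma)G(\sigma)}{g(\sigma)}\ge\frac c\sigma\,G(\sigma).
\end{equation}
Then, for all $1\le i\le j\le K$, the function $Q=\sum_{k=i}^jQ_k$ is unimodal on
$J$, and each of its stationary points in $J^\circ$ is a global maximizer.
\end{theorem}

We first record what is needed about the margins. The type distribution plays no
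role here.

\begin{lemma}\label{lm:margin}
For $c$ and $\{t_k\}$ as in Theorem~\ref{th:main} and every $k$, the function
$\sigma^cm_k'(\sigma)$ is nonpositive and nonincreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
We have $m_k'=w(\sigma,t_{k+1})-w(\sigma,t_k)$, with the first term absent when
$k=K$. So it suffices that both $w$ and $\partial_\sigma(\sigma^cw)$ be positive
and nonincreasing in $t$. We know this for $w$. By \eqref{eq:w},
$\sigma\,\partial_\sigma w=xw$ and $2t\,\partial_tw=-(1+x)w$. Hence
$\partial_\sigma(\sigma^cw)=\sigma^{c-1}(x+c)w>0$, and
\begin{align}
2t\,\partial_t\big[(x+c)w\big]&=\big[2x-(x+c)(1+x)\big]w\notag\\
&=-(x-\sqrt c\,)^2\,w\le0,\label{eq:square}
\end{align}
because $1-c=2(\sqrt2-1)=2\sqrt c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $Q=NGm$ with $m=\sum_{k=i}^jm_k$. By Lemma~\ref{lm:margin}, $\sigma^cm'$ is
nonpositive and nonincreasing. Dividing \eqref{eq:cond} by $G$ gives
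$c/\sigma+g'/g-2g/G\le0$. The left side is the logarithmic derivative of
$\sigma^cg/G^2$, so this function is nonincreasing too.

Let $s\in J^\circ$ satisfy $Q'(s)=0$. Then
\[
\lambda:=G(s)m(s)=-G^2(s)m'(s)/g(s)\ge0,
\]
and these two expressions for $\lambda$ show that $F=m-\lambda/G$ has
$F(s)=F'(s)=0$. Now
\[
\sigma^cF'=\sigma^cm'+\lambda\,\sigma^cg/G^2
\]
is a sum of two nonincreasing functions. Thus $F'\ge0$ to the left of $s$ and
$F'\le0$ to its right, so $F\le0$. It follows that $Q-Q(s)=NGF\le0$ on $J^\circ$.
By continuity, $s$ maximizes $Q$ on $J$.

If $Q(r_2)<\min\{Q(r_1),Q(r_3)\}$ for some $r_1<r_2<r_3$, then a minimizer of $Q$
on $[r_1,r_3]$ would be an interior stationary point that is not a maximizer.
Therefore $Q$ is unimodal.
\end{proof}

The inequality $2x\le(x+c)(1+x)$ in \eqref{eq:square} is equivalent to the bound
in \cite[Lemma~4]{wei}, which was proved there by a case distinction and a
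maximization. Here it arises without a denominator, and expanding the square
proves it.

\subsection{Analysis of Log-Concave Distributions of Consumer Types}
In \cite[Section~4.3]{wei}, condition \eqref{eq:cond} is examined for three
families, by two separate calculations and one numerical experiment. The
following proposition, proved in Appendix~\ref{app:logconcave}, covers all three.

\begin{proposition}\label{pr:logconcave}
If $g$ is positive and differentiable on $J^\circ$ and $\log g$ is concave there,
then \eqref{eq:cond} holds on $J^\circ$.
\end{proposition}

For uniform, exponential and truncated normal types, $\log g$ is constant, affine
and concave quadratic, respectively. Theorem~\ref{th:main} therefore applies to
every such distribution on an interval of nonnegative types.

\section{Conclusion}\label{sec:conclusion}
We have reproved the unimodality theorem of Wei \emph{et al.} under its original
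hypothesis. After a power change of variable, the hypothesis makes $1/G$ convex,
and a perfect square makes each margin concave. These two facts, with the
monotonicity of the margins, turn every interior stationary point into a global
maximizer. The hypothesis holds for all positive differentiable log-concave type
densities. As in \cite{wei}, the theorem concerns fixed periods, and it does not
assert that optimizing periods and boundaries in turn reaches a jointly optimal
contract.

\appendices

\section{Proof of Theorem \ref{th:feasible}}\label{app:feasible}
By \eqref{eq:w}, each $u_k$ is decreasing, and for $\sigma>0$ the derivative
$d_k'=w(\sigma,t_k)-w(\sigma,t_{k+1})$ has the sign of $t_{k+1}-t_k$. All these
utilities are continuous at $\sigma=0$.
\begin{enumerate}
\item Sufficiency. Let $\sigma\in[a_i,b_i]$. By \eqref{eq:f1}, every $d_k$ is
nondecreasing. So \eqref{eq:f3} gives $d_k(\sigma)\ge d_k(a_{k+1})\ge0$ for
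$k<i$, and $d_k(\sigma)\le d_k(b_k)\le0$ for $i\le k<K$. With \eqref{eq:f2}, we
obtain
\begin{align*}
u_1(\sigma)\le\cdots\le u_i(\sigma)&\ge\cdots\ge u_K(\sigma)\\
&\ge u_K(b_K)\ge0,
\end{align*}
which contains both IC and IR.
\item Necessity. Conditions \eqref{eq:f2} and \eqref{eq:f3} are among the IR and
IC constraints, and so is $d_k(a_k)\le0\le d_k(b_{k+1})$. If $a_k<b_{k+1}$, the
latter shows that $d_k$ is not strictly decreasing. Hence $t_k\le t_{k+1}$.\qed
\end{enumerate}

\section{Proof of Proposition \ref{pr:logconcave}}\label{app:logconcave}
Fix $\sigma\in J^\circ$ and put $\beta=g'(\sigma)/g(\sigma)+c/\sigma$. Condition
\eqref{eq:cond} reads $\beta G(\sigma)\le2g(\sigma)$, so we may assume $\beta>0$.
The concave function $\log g$ lies below its tangent at $\sigma$. For
$\sigma_{\min}<r\le\sigma$ we have $\sigma-r\le\sigma$, and thus
\[
g(r)\le g(\sigma)\,e^{-(\beta-c/\sigma)(\sigma-r)}
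\le e^c g(\sigma)\,e^{-\beta(\sigma-r)}.
\]
Integrating over $r$ gives $\beta G(\sigma)\le e^cg(\sigma)$. Since $c<1/2$, we
have $e^c<2$.\qed

\end{document}
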